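# A CHARACTERIZATION OF MARKOV EQUIVALENCE BY FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential graph of an acyclic digraph (ADG) identifies its Markov model among the models for a given set of variables. We ask whether the essential graph can still be recovered when the variables and the sample space are forgotten, and only the Fisher information is known, in an arbitrary parametrization and on an arbitrarily small open set. For binary variables, and for normal variables with unknown means, it can: two ADG models are locally isometric if and only if their essential graphs are isomorphic. Multinomial models with arbitrary numbers of levels are classified as well. For normal variables with mean zero there is exactly one further coincidence: on any connected component, the set of immoralities may be replaced by its complement. The classes that admit this replacement are characterized by an elimination ordering, which can be found in polynomial time.

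**1. Introduction.** Two acyclic digraphs (ADG's) define the same Markov model exactly when their skeletons and immoralities agree [Verma and Pearl (1990), Frydenberg (1990)]. Andersson, Madigan and Perlman (1997), hereafter AMP, characterized the essential graph $D^*$ that represents the class $[D]$, and they listed the unlabelled essential graphs with at most four vertices. A labelled essential graph stands for a set of distributions of named variables. What does an unlabelled one stand for?

The immediate answer, a model up to renaming of its variables, presupposes that the variables are known. A statistical model also has a structure that refers neither to variables nor to a sample space, namely the Riemannian metric defined by its Fisher information [Rao (1945)]. This metric governs efficiency bounds, local power and the Jeffreys prior. We ask whether it determines the essential graph. It is not clear beforehand that it determines even the number of vertices.

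The closest earlier work concerns maps of the sample space. Roozbehani and Polyanskiy (2014) study ADG models up to permutation of the variables. Draisma, Kuhnt and Zwiernik (2013) and Draisma and Zwiernik (2015) find the linear maps that preserve a normal graphical model; the latter answer is expressed through $D^*$. Sei, Aoki and Takemura (2009) find the permutations of cells that preserve a hierarchical model with generic numbers of levels. Görgen and Smith (2018) and Duarte, Marigliano and Sturmfels (2021) decide when two staged trees give the same model. Evans (2020) studies local geometry, but compares models inside a common space of distributions. In our problem neither a common space nor a map of sample spaces is given.

We show that the Fisher information near any one distribution determines $D^*$ up to isomorphism, both for binary and for normal variables. If a normal model has known mean, the statement fails, and we determine exactly how: in the criterion of Verma and Pearl, the *same* immoralities must be replaced by the same *or the opposite* immoralities.

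The main theorems are stated in Section 2. Section 3 treats multinomial models, whose terminal vertices are recovered from infinitesimal isometries. Section 4 characterizes the classes that have an opposite. Section 5 treats normal models, whose edges appear as roots of a Lie algebra. Section 6 revisits the catalog of AMP. Graphical terminology and the standard geometric results (B1)–(B5) are collected in Appendices A and B.

**2. Isometry of ADG models.** Let $D$ be an ADG with vertex set $V$. If each variable $v$ takes values in a finite set $\mathbf X_v$ with $r_v\ge2$ levels, let $M(D)$ be the set of strictly positive $D$-Markovian distributions on $\mathbf X=\prod\mathbf X_v$. Let $N(D)$ be the set of nonsingular $D$-Markovian normal distributions on $\mathbb R^V$. Let $N_0(D)$ consist of those with mean zero, which we identify with their covariance matrices. With the Fisher information as metric, each of these models is a connected real-analytic Riemannian manifold.

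**Definition 2.1.** A *local isometry* between two models is an isometry from a nonempty connected open subset of one onto an open subset of the other. If one exists, the models are *locally isometric*.

Thus two models are locally isometric if some smooth reparametrization makes their information matrices agree on some open set.

**Theorem 2.1.** *For ADG's $D$ and $D'$ the following are equivalent.*

(i) *The essential graphs of $D$ and $D'$ are isomorphic.*

(ii) *$M(D)$ and $M(D')$, with all variables binary, are locally isometric.*

(iii) *$N(D)$ and $N(D')$ are locally isometric.*

Clearly (i) implies (ii) and (iii). The converses are contained in Theorems 3.1 and 5.1.

The map $\Sigma\mapsto\Sigma^{-1}$ is an isometry of the family of all centered normal distributions. It exchanges the model $\Sigma_{ac}=0$ of $a\to b\leftarrow c$ with the model $(\Sigma^{-1})_{ac}=0$ of $a\leftarrow b\to c$. Hence $N$ cannot be replaced by $N_0$ in Theorem 2.1.

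**Definition 2.2.** Two ADG's are *opposite* if they have the same skeleton and every unshielded triple is an immorality in exactly one of them.

**Theorem 2.2.** *$N_0(D)$ and $N_0(D')$ are locally isometric if and only if the vertices of $D'$ can be relabelled so that the skeletons coincide and, on each connected component, $D$ and $D'$ are either Markov equivalent or opposite.*

**Remark 2.1.** The regression coefficients and residual variances are coordinates on $N_0(D)$. They show that the tangent space at $I$ consists of the symmetric matrices supported on the diagonal and the edges. For $A\subseteq V$, let $D[A]$ be obtained from $D$ by deleting every arrow not inside $A$, keeping all vertices. Then $N_0(D[A])$ is the subset of $N_0(D)$ fixed by the sign changes of the variables outside $A$. If $A$ is an unshielded triple, this subset is one of the two models above, with independent variables adjoined. In particular, the set $N_0(D)$ determines $[D]$.

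**3. Multinomial models.** A *recoding* is a map of one model onto another that is induced by a bijection of their sample spaces. Every recoding is an isometry. A variable with $rs$ levels can be replaced, without changing the model, by two adjacent variables with $r$ and $s$ levels that inherit its parents and children. The following theorem therefore classifies all multinomial ADG models.

**Theorem 3.1.** *If all numbers of levels are prime, the following are equivalent.*

(i) *$M(D)$ and $M(D')$ are locally isometric.*

(ii) *There is a recoding of $M(D)$ onto $M(D')$.*

(iii) *Some isomorphism of the essential graphs preserves the numbers of levels.*

*Moreover, every isometry of $M(D)$ onto $M(D')$ is a recoding.*

Primality is needed only for (ii) ⇒ (iii) and is not assumed before then.

A *cell* on $A\subseteq V$ is an element $c\in\mathbf X_A$, also regarded as an event. A *row* is a pair $i=(v,c_i)$, where $c_i$ is a cell on $\mathrm{pa}(v)$. The vector $z_i=(p(x\mid c_i)^{1/2}:x\in\mathbf X_v)$ ranges over the positive orthant of a unit sphere. Scores belonging to different rows are uncorrelated. Apart from a factor 4, which we omit, the Fisher metric is therefore

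$$\sum_i p(c_i)\,|dz_i|^2. \tag{3.1}$$

Let $Z$ be the set of sinks of $D$. Then $M(D)=B\times Y$, where the *base* is $B=M(D_{V\setminus Z})$ and $Y$ is the product of the orthants of the sink rows. By (3.1) this is a warped product, with warping functions $f_i=p(c_i)^{1/2}$ on $B$. Vectors tangent to $Y$ are called *vertical*.

Let $Y_c$ be the product of the factors of $Y$ whose cell is $c$. Enlarge it to $\widehat Y_c$ as follows. A row with at least three levels ranges over its whole sphere. A binary row is written $(\cos\theta,\sin\theta)$, and its angle $\theta$ ranges over $\mathbb R$. Put $\widehat Y=\prod_c\widehat Y_c$.

**Definition 3.1.** A *presentation* of $M(D)$ is an ADG that defines the same model and whose vertices are the blocks of a partition of $V$, each block being treated as one variable. The ADG $D$ is *reduced* if no presentation has fewer vertices, or equally many vertices and more sinks.

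Every model has a reduced presentation.

**Proposition 3.1.** *Let $D$ and $D'$ be reduced.*

(i) *Every Killing field on an open subset of $M(D)$ is vertical.*

(ii) *Every local isometry from $M(D)$ to $M(D')$ has locally the form $(b,y)\mapsto(\varphi_0(b),\psi(y))$, where $\varphi_0$ is the restriction of a recoding of the bases.*

Four facts prepare the proof.

**Fact 1.** *Let $\varphi$ be a local isometry that maps vertical spaces onto vertical spaces. Locally $\varphi=(\varphi_0,\psi)$, where $\varphi_0$ is a local isometry of the bases. There are a bijection $c\mapsto c'$ between the cells of sink rows and constants $\lambda_c>0$ such that*

$$p(c')\circ\varphi_0=\lambda_c\,p(c). \tag{3.2}$$

*If $\varphi_0$ is the recoding induced by $\sigma$, then $c'=\sigma c$, and $\psi$ extends to a product of isometries $\widehat Y_c\to\widehat Y'_{c'}$. Each of these matches the spheres by orthogonal maps and transforms the vector of angles by a Euclidean motion.*

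**Proof.** Since $\varphi$ also preserves the orthogonal complements of the vertical spaces, it is locally a product map, and $\varphi_0$ is isometric.

If the probabilities of two nonempty events are proportional on an open subset of $B$, then by analyticity they are proportional on $B$. Passing to the limit at the point masses shows that the events coincide.

Let $G_b$ be the metric on $Y$ over $b$, and fix $b_0$. The operator $G_{b_0}^{-1}G_b$ acts on $TY_c$ as the scalar $p(c)(b)/p(c)(b_0)$. These functions of $b$ are distinct, so the $TY_c$ are the joint eigenspaces of the operators. This gives (3.2) and shows that $\psi$ is a product of maps $Y_c\to Y'_{c'}$. If $\varphi_0$ is a recoding, the preceding paragraph gives $c'=\sigma c$ and $\lambda_c=1$. The factors of $\psi$ are then local isometries, and (B1) and (B3) apply. ∎

**Fact 2.** *Let $\sigma$ induce a recoding $\varphi_0$ of the bases. Suppose that $\psi$ matches the sink rows bijectively, $(v,c)\mapsto(v',\sigma c)$, and acts in each row by a bijection of the levels. Then $(\varphi_0,\psi)$ is a recoding.*

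**Proof.** For $x\in\mathbf X_{V\setminus Z}$, each sink has exactly one row whose cell contains $x$. These rows are matched with those whose cells contain $\sigma x$, which defines a bijection $\sigma_x:\mathbf X_Z\to\mathbf X'_{Z'}$. The bijection $(x,x_Z)\mapsto(\sigma x,\sigma_xx_Z)$ induces $(\varphi_0,\psi)$. ∎

Now let $D$ be reduced and let $E$ be a reduced presentation of its base $B$. The vertices of $E$ are subsets of $V\setminus Z$. For a sink $\tau$ of $E$, let $\mathrm{fa}(\tau)$ be the union of $\tau$ and its parent blocks. Decompose $B=B_1\times Y_1$ according to the sinks of $E$, and give $\widehat B=B_1\times\widehat Y_1$ the metric (3.1). The probability of any event extends analytically to the connected manifold $\widehat B$.

**Fact 3.** *For each sink $\tau$ of $E$ and each $u\in\tau$ there is $v\in Z$ with $u\in\mathrm{pa}(v)$ such that either $\mathrm{pa}(v)\ne\mathrm{fa}(\tau)$, or another sink of $D$ has the same parents as $v$.*

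**Proof.** Order each block of $E$, putting $u$ last in $\tau$. Give each vertex as parents its predecessors in its block and all members of the parent blocks. Adjoin $Z$ with its original parent sets. This is a presentation of $M(D)$ on $V$ in which $\mathrm{fa}(u)=\mathrm{fa}(\tau)$ and all children of $u$ lie in $Z$.

If the assertion fails, then either $u$ has no child, or it has a single child $v$ and $\mathrm{pa}(v)=\mathrm{fa}(u)$. In the first case the presentation has more sinks than $D$. In the second, $u$ and $v$ can be merged into one variable. Neither is possible, since $D$ is reduced. ∎

**Fact 4.** *Let $U$ be an analytic vector field on $\widehat B$ that annihilates, on a nonempty open subset of $B$, all the functions*

$$\frac{\Delta f_i}{f_i},\qquad \frac{\langle\nabla f_i,\nabla f_j\rangle}{f_if_j}\quad(i\ne j), \tag{3.3}$$

*where $i,j$ are sink rows of $D$. Let $\tau,u,v$ be as in Fact 3 and let $d$ be a cell on $\mathrm{pa}(v)$. Then $U$ is tangent to*

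$$L=\{z_{(\tau,c)}(x)=0\ \text{ for all }c\text{ and }x\text{ compatible with }d\}\subset\widehat B .$$

**Proof.** Call the vanishing coordinates $y_1,\dots,y_k$. Since $d$ fixes the level of $u$, they do not exhaust any row, so $L$ is a nonempty submanifold. It suffices to prove tangency at the points $q\in L$ where no other coordinate vanishes, as these are dense in $L$.

Let $i=(v,d)$. Because $\tau$ is a sink of $E$,

$$P:=p(d)=\sum_l a_ly_l^2,$$

where the $a_l$ are analytic and positive at $q$. The gradients $\nabla y_l$ are nonzero and orthogonal at $q$. We claim that one of the functions (3.3) is analytic off $L$ near $q$ and tends to $\infty$ at $q$.

*Case 1: $k\ge2$.* Let $w_l>0$ be the value of $a_l|\nabla y_l|^2$ at $q$. On approaching $q$,

$$\Delta P=2\sum w_l+o(1),\qquad |\nabla P|^2\le(4\max w_l+o(1))P .$$

Hence

$$\frac{\Delta f_i}{f_i}=\frac{\Delta P}{2P}-\frac{|\nabla P|^2}{4P^2}\ \ge\ \frac{\sum w_l-\max w_l+o(1)}{P}\to\infty .$$

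*Case 2: $k=1$.* Then $\mathrm{fa}(\tau)\subseteq\mathrm{pa}(v)$. There is a second sink row $j$ of $D$ whose cell prescribes the same values on $\mathrm{fa}(\tau)$. If the inclusion is strict, take another row of $v$; otherwise take a row of the other sink in Fact 3. Both $f_i^2$ and $f_j^2$ are $y_1^2$ times a positive analytic function near $q$. The second function in (3.3) is therefore $|\nabla y_1|^2/y_1^2+O(1/|y_1|)$, which tends to $\infty$.

The function so obtained is a quotient of analytic functions on $\widehat B$, so $U$ annihilates it wherever its denominator is nonzero. If $U(q)$ were not tangent to $L$, the integral curve from $q$ would lie off $L$ for small positive times. Along it the function would be constant and yet tend to $\infty$. ∎

**Proof of Proposition 3.1.** We use induction on the dimension. Dimension zero is trivial.

(i) Let $X$ be a local Killing field. The spectrum of the curvature operator is constant along each integral curve of $X$. By (B4), each function (3.3) is minus a sum of some of its eigenvalues. Along the curve such a function is continuous and takes finitely many values, so it is constant.

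Fix $y$, and let $U$ be the component of $X$ tangent to the totally geodesic submanifold $B\times\{y\}$. Then $U$ is a local Killing field of $B$. It annihilates the functions (3.3), since they depend only on the base point. We must show that $U=0$.

By induction $U$ is vertical for $E$, so its flow covers the identity of $B_1$. Fact 1, applied to this flow, describes $U$. On each sphere of $\widehat Y_1$ it is given by a skew matrix. Its component along the angle of a binary row $(\tau,c)$ is an affine function of the angles of the *other* binary rows with cell $c$. In particular $U$ extends analytically to $\widehat B$, and Fact 4 applies.

Consider a sink row $(\tau,c)$ of $E$. Suppose first that it is binary, and choose $d$ in Fact 4 compatible with $c$. The component of $U$ along this row vanishes on $L$. The angles on which it depends are unrestricted on $L$, so it vanishes identically.

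Otherwise let $A$ be the skew matrix of the row, and fix $x\in\mathbf X_\tau$. For each $u\in\tau$ take $v$ as in Fact 3, and take $d$ compatible with $(c,x)$. Let $I_u$ be the set of levels of $\tau$ compatible with $d$. Then

$$\bigcap_{u\in\tau}I_u=\{x\}. \tag{3.4}$$

By Fact 4, $A$ preserves the orthogonal complement of the coordinate subspace $\mathbb R^{I_u}$, and hence $\mathbb R^{I_u}$ itself. By (3.4) it preserves every coordinate axis. Being skew, it is zero. Thus $U=0$.

(ii) Rotations of sink rows are Killing fields. By (i), the vertical space at a point is therefore exactly the set of values of local Killing fields, and every local isometry $\varphi$ preserves it. Fact 1 gives $\varphi=(\varphi_0,\psi)$.

Apply the induction hypothesis and Fact 1 to $\varphi_0$, using reduced presentations $E,E'$ of the bases. We obtain $\varphi_0=(\varphi_1,\psi_1)$, where $\varphi_1$ is a recoding and $\psi_1$ extends to $\widehat Y_1$. By (3.2) and analyticity, for each cell $d$ of a sink row of $D$,

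$$p(d')\circ\varphi_0=\lambda_d\,p(d)\quad\text{on }\widehat B. \tag{3.5}$$

By Fact 2 it suffices to show that $\psi_1$ merely matches rows and levels. Start from a point in the original domain of $\varphi_0$ and vary one factor of $\widehat Y_1$.

First vary a row $z=z_{(\tau,c)}$ with at least three levels, on which $\psi_1$ acts as an orthogonal map $z'=Rz$. Choose $d$ and $I_u$ as for (3.4). Then

$$p(d)=\alpha+\beta\|z_{I_u}\|^2,\qquad p(d')=\alpha'+\beta'\|z'_{I'}\|^2,$$

where $\beta>0$, $\beta'\ge0$, and $I'$ is a set of levels. Comparing the points at which the two sides of (3.5) are maximal shows that $R\,\mathbb R^{I_u}$ is a coordinate subspace. By (3.4), $R$ takes axes to axes. It also takes some positive vector to a positive vector, so it is a permutation matrix.

Next vary the angles $\theta_1,\dots,\theta_m$ of the binary rows with cell $c$. If $(v,d)$ is a sink row of $D$ and $d$ is compatible with $c$, then

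$$p(d)=\alpha+\beta\prod_{j\in J}(1\pm\cos2\theta_j),\qquad\beta>0,$$

where $J$ indexes those of the $m$ variables that are parents of $v$. By Fact 3 each $j$ lies in some such $J$. The function $p(d')$ has the same form in the angles $\theta'$, with $\beta'\ge0$.

A Euclidean motion preserves the lengths of the frequency vectors of a trigonometric polynomial. The terms of $p(d)$ whose frequencies have length 2 are $\pm\beta\cos2\theta_j$, $j\in J$. Comparing these terms in (3.5) gives, for each $j$, an index $j'$ with $\theta'_{j'}=\pm\theta_j$ up to a fixed multiple of $\pi/2$. At the starting point both angles lie in $(0,\pi/2)$. Hence $\theta'_{j'}$ equals $\theta_j$ or $\pi/2-\theta_j$, and each of these corresponds to a bijection of the levels. ∎

**Proof of Theorem 3.1.** The implications (iii) ⇒ (ii) ⇒ (i) are clear.

(i) ⇒ (ii). Pass to reduced presentations. By Proposition 3.1 and Fact 1, the bases are related by a recoding, and the sink rows over corresponding cells can be matched so as to preserve their numbers of levels. Fact 2 then supplies a recoding of the models.

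If the given isometry is global, it equals $(\varphi_0,\psi)$ everywhere, because isometric maps that agree on an open subset of a connected manifold coincide. Then $\psi$ maps positive orthants onto positive orthants and cubes $(0,\pi/2)^m$ onto such cubes. It therefore matches rows and levels, and Fact 2 proves the last assertion of the theorem.

(ii) ⇒ (iii). We use unique factorization of the maximum likelihood estimator, as in Duarte, Marigliano and Sturmfels (2021), together with the imsets of Studený (2005) and Studený, Hemmecke and Lindner (2010). Put

$$m(A)=\#\{v:\mathrm{fa}(v)=A\}-\#\{v:\mathrm{pa}(v)=A\}.$$

Let $\sigma$ induce the recoding, fix $x\in\mathbf X$, and let $[x]_A$ be the cell on $A$ that contains $x$. For positive counts $n$, the unique maximum likelihood estimate is

$$\hat p(x)=\prod_A n([x]_A)^{m(A)},$$

and it commutes with $\sigma$. The linear forms $n([x]_A)$ are pairwise nonproportional. Hence there is a bijection $A\mapsto A'$ between the supports of $m$ and $m'$ with $\sigma[x]_A=[\sigma x]_{A'}$ and $m'(A')=m(A)$.

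For each subfamily $\mathcal A$ of the support, the number

$$\Big|\bigcap_{A\in\mathcal A}[x]_A\Big|=\prod_{v\notin\cup\mathcal A}r_v$$

is thus the same on both sides. By Möbius inversion, so is the product of the $r_v$ over the vertices that lie in exactly the members of a given subfamily. Since the $r_v$ are prime, there is a bijection $\rho:V\to V'$ that preserves numbers of levels and satisfies $\rho A=A'$. Therefore $m'(\rho A)=m(A)$ for all $A\subseteq V$. Finally,

$$\sum_{A\supseteq S}m(A)=\#\{v\in S:S\setminus\{v\}\subseteq\mathrm{pa}(v)\}.$$

For a pair $S$ this indicates adjacency, and for an unshielded triple it indicates an immorality. So $\rho$ is an isomorphism of the essential graphs. ∎

**4. Characterization of the classes with an opposite.** Matrix inversion dualizes normal conditional independence relations [Lněnička and Matúš (2007)]. We now determine when the dual of an ADG model is again an ADG model. For a chordal undirected essential graph the dual is a covariance graph model, a case treated by Pearl and Wermuth (1994).

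**Definition 4.1.** A vertex $v$ is *cosimplicial* if it is the middle vertex of no immorality and every unshielded triple $(v,u,w)$ is an immorality.

This property can be read from $D^*$. The next theorem parallels the description of chordal graphs by simplicial vertices.

**Theorem 4.1.** *For an ADG $D$ the following are equivalent.*

(i) *$D$ has an opposite.*

(ii) *Every nonempty induced subgraph of $D$ has a cosimplicial vertex.*

(iii) *The vertices can be ordered so that each $v_k$ is cosimplicial in $D_{\{v_1,\dots,v_k\}}$.*

*Moreover, $N_0(D')=\{\Sigma^{-1}:\Sigma\in N_0(D)\}$ if and only if $D'$ is opposite to $D$.*

**Proof.** If $D'$ is opposite to $D$, any sink of $D'_A$ is cosimplicial in $D_A$. Thus (i) implies (ii), and repeated deletion gives (iii).

Given (iii), form $D'$ by directing each edge toward its later vertex. Consider the last vertex of an unshielded triple. If it is the middle vertex, the triple is an immorality of $D'$ and not of $D$. If it is an end vertex, the reverse holds. This proves (i).

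Next let $D$ and $D'$ be opposite. We show by induction on $|V|$ that inversion maps $N_0(D)$ into $N_0(D')$; equality follows by symmetry.

Let $v$ be a sink of $D'$, hence cosimplicial in $D$. The set $C=\mathrm{fa}_D(v)$ is complete. Any parent of a parent of $v$ is adjacent to $v$ by Definition 4.1, so it lies in $C$ by acyclicity. Thus no arrow enters $C$. Reversing all arrows into $v$ consequently neither creates nor destroys an immorality, and we may assume that $v$ is a source of $D$. Now $v\to u\to w$ forces $v\to w$, so every descendant of $v$ is adjacent to $v$.

Let $\Sigma\in N_0(D)$, $K=\Sigma^{-1}$ and $W=V\setminus\{v\}$. Then $\Sigma_{vw}=0$ whenever $w\in W$ is not adjacent to $v$. The conditional covariance of $X_W$ given $X_v$ lies in $N_0(D_W)$. Its inverse is $K_{WW}$, which lies in $N_0(D'_W)$ by induction. When $K$ is regarded as a covariance matrix, the regression of $X_v$ on $X_W$ has coefficients $-\Sigma_{vw}/\Sigma_{vv}$. These vanish outside $\mathrm{pa}_{D'}(v)$, so $K\in N_0(D')$.

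Conversely, suppose that inversion carries $N_0(D)$ onto $N_0(D')$. Inversion commutes with sign changes, and its derivative at $I$ is minus the identity. By Remark 2.1 the skeletons agree and every unshielded triple changes its type. ∎

**The Elimination Algorithm.** Delete cosimplicial vertices one at a time, in any order, for as long as possible. If a vertex remains, there is no opposite. Otherwise direct each edge of the skeleton toward the endpoint that was deleted first.

By Theorem 4.1 and its proof, this constructs an opposite whenever one exists. Each deletion requires inspecting $O(|V|^3)$ triples.

**5. Normal models.** This section proves Theorem 2.2 and the following result.

**Theorem 5.1.** *If $N(D)$ and $N(D')$ are locally isometric, the essential graphs are isomorphic. If $D$ has no isolated vertex, every local isometry is induced by an affine map of the sample space.*

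Let $M$ be $N(D)$ or $N_0(D)$, and let $M'$ be the model of the same kind for $D'$. With $K=\Sigma^{-1}$, the metric is [Skovgaard (1984)]

$$d\mu^{\mathsf T}K\,d\mu+\tfrac12\operatorname{tr}(K\,d\Sigma\,K\,d\Sigma). \tag{5.1}$$

The manifold $M$ is diffeomorphic to a Euclidean space. It is complete, being closed in the homogeneous space of all nonsingular normal distributions. By (B1) we need consider only global isometries.

Let $o=(0,I)$. For $t\in\mathfrak t:=\mathbb R^V$, let $\xi_t$ be the Killing field of the rescalings $x_a\mapsto e^{st_a}x_a$, $s\in\mathbb R$. We identify $t$ with $\xi_t$ and with $\xi_t(o)$. By Remark 2.1 there is an orthogonal decomposition

$$T_oM=\mathfrak t\oplus\bigoplus_{\pm\alpha}L_\alpha .$$

Each edge $ab$ contributes a line $L_\alpha$, the direction of $\Sigma_{ab}$, labelled by $\alpha=\pm(e_a-e_b)$. If $M=N(D)$, each vertex $a$ also contributes the direction of $\mu_a$, labelled by $\alpha=\pm e_a$. The labels are called *roots*, and $\alpha(t)$ denotes the usual inner product. The group of sign changes fixes $\mathfrak t$ and acts on the lines by distinct nontrivial characters.

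Let $\mathfrak g$ be the Lie algebra of Killing fields that commute with all parallel vector fields. Every isometry carries $\mathfrak g$ onto $\mathfrak g'$. Put

$$\mathfrak g_\gamma=\{X\in\mathfrak g:[X,\xi_t]=\gamma(t)X\text{ for all }t\},\qquad\Gamma=\{\gamma\ne0:\mathfrak g_\gamma\ne0\}.$$

**Definition 5.1.** An isometry $\varphi:M\to M'$ is *adapted* if $\varphi(o)=o'$ and $d\varphi(\mathfrak t)=\mathfrak t'$. The resulting orthogonal map $\mathfrak t\to\mathfrak t'$ is denoted by $Q$.

**Proposition 5.1.** (i) *Every $\gamma\in\Gamma$ is a root, evaluation at $o$ maps $\mathfrak g_\gamma$ isomorphically onto $L_\gamma$, and $\mathfrak g=\mathfrak t\oplus\bigoplus_{\gamma\in\Gamma}\mathfrak g_\gamma$.*

(ii) *Every isometry becomes adapted after composition with flows of elements of $\mathfrak g'$. For an adapted isometry, $Q$ maps the roots onto the roots, $L_\alpha$ is carried to $L'_{Q\alpha}$, and $\mathfrak g_\gamma$ is carried to $\mathfrak g'_{Q\gamma}$.*

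(iii) *If $\gamma,-\gamma\in\Gamma$, there is an adapted isometry of $M$ for which $Q$ is the reflection in $\gamma^\perp$.*

The proof rests on two facts. Write $J_tx=R(t,x)t$ for $x\in T_oM$.

**Fact 5.** *The points at which every $\xi_t$ has minimal length are the rescalings of $o$. At $o$ we have $\nabla\xi_t=0$, and $J_t$ acts as $0$ on $\mathfrak t$ and as $\alpha(t)^2$ on $L_\alpha$.*

**Proof.** Regard $t$ as a diagonal matrix and put $H=\Sigma^{-1/2}t\Sigma^{1/2}$. Since $\xi_t=(t\mu,\,t\Sigma+\Sigma t)$, formula (5.1) gives

$$|\xi_t|^2=2\operatorname{tr}t^2+\mu^{\mathsf T}tKt\mu+\tfrac12\|H-H^{\mathsf T}\|^2, \tag{5.2}$$

with the Frobenius norm. The last two terms vanish for all $t$ exactly when $\mu=0$ and $\Sigma$ is diagonal.

As $o$ is a critical point of $|\xi_t|^2$, we have $\nabla_t\xi_t=0$. Polarization and $[\xi_s,\xi_t]=0$ give $\nabla_s\xi_t=0$ for $s\in\mathfrak t$. The skew operator $\nabla\xi_t$ commutes with sign changes, so it preserves each line $L_\alpha$ and must vanish there. Thus $\nabla\xi_t=0$ at $o$.

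By (B2), the Hessian of $\frac12|\xi_t|^2$ at $o$ is now $x\mapsto\langle J_tx,x\rangle$. Along a curve with $\Sigma=I+\epsilon S+O(\epsilon^2)$ we have $H-H^{\mathsf T}=\epsilon[t,S]+O(\epsilon^2)$. By (5.2) this Hessian is therefore $\sum_{\pm\alpha}\alpha(t)^2|x_\alpha|^2$, where $x_\alpha$ is the component of $x$ in $L_\alpha$. ∎

**Fact 6.** *The parallel fields are the $\xi_z$ with $z$ orthogonal to all roots.*

**Proof.** Let $z$ be the value at $o$ of a parallel field. Then $R(z,\cdot)=0$. Hence $J_tz=0$ for all $t$, so $z\in\mathfrak t$. Also $J_z=0$, so $z$ is orthogonal to the roots.

Conversely, for $N(D)$ such a $z$ is zero. For $N_0(D)$ it is constant on connected components. The model is the Riemannian product of the models of its components, and each factor is the product of its determinant-one part and a line of overall rescalings. Hence $\xi_z$ is parallel. ∎

In particular $\mathfrak t\subseteq\mathfrak g$. In $N(D)$, the translation field $\partial_a=\partial/\partial\mu_a$ lies in $\mathfrak g_{e_a}$. If $b$ is a sink with parent $a$, the maps $x_b\mapsto x_b+sx_a$ preserve $M$, and their generator lies in $\mathfrak g_{e_b-e_a}$.

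**Proof of Proposition 5.1.** (i) Choose $t$ so that the numbers $\alpha(t)^2$ are nonzero and differ for different lines. Put $hX=[\xi_t,X]$. By Fact 5, (B2) and the Bianchi identity, at $o$ we have

$$hX=\nabla_tX,\qquad\nabla(hX)=R(t,X),\qquad h^2X=J_tX. \tag{5.3}$$

Consider a generalized eigenspace of $h$, in the complexification of $\mathfrak g$, with eigenvalue $\lambda\ne0$. On it $h$ is invertible and is a polynomial in $h^2$. If an element $X$ vanishes at $o$, then (5.3) shows that $hX$ and $\nabla(hX)$ vanish at $o$. Hence $hX=0$ and $X=0$.

Evaluation at $o$ thus embeds this space in the $\lambda^2$-eigenspace of $J_t$. So $\lambda=\pm\alpha(t)$ for a root $\alpha$, and the space is one dimensional. It is preserved by every $\operatorname{ad}\xi_s$, so its real part is some $\mathfrak g_\gamma$. Formula (5.3) holds with any $s$ in place of $t$ and gives $\gamma(s)^2=\alpha(s)^2$. Hence $\gamma=\pm\alpha$.

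It remains to show that the generalized null space of $h$ is $\mathfrak t$. This space is preserved by every $\operatorname{ad}\xi_s$, and by (5.3) its elements take values in $\mathfrak t$ at $o$. Subtracting an element of $\mathfrak t$, consider an $X$ in it with $X(o)=0$, and put $A=\nabla X$ at $o$. Then $As=[\xi_s,X](o)\in\mathfrak t$ for $s\in\mathfrak t$. By Fact 6, $As=0$ if $s$ is orthogonal to the roots.

The maps $e^{uA}$ are differentials of isometries and preserve $\mathfrak t$. By Fact 5 they permute the roots and the lines $L_\alpha$. By continuity in $u$ they fix each root, and they fix each line pointwise. Hence $A=0$ and $X=0$.

(ii) By (i), $\mathfrak t'$ and $\varphi_*\mathfrak t$ are split Cartan subalgebras of $\mathfrak g'$. By (B5) we may compose $\varphi$ with flows so that they coincide. Fact 5 then shows that $\varphi(o)$ is a rescaling of $o'$, and one more flow makes $\varphi$ adapted.

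For adapted $\varphi$, the fields $\varphi_*\xi_t$ and $\xi'_{Qt}$ have the same value and zero covariant derivative at $o'$, so they are equal. This gives the assertion about $\mathfrak g_\gamma$. The other assertions follow from the description of $J_t$.

(iii) Choose $X_\pm\in\mathfrak g_{\pm\gamma}$ with the same value $x\ne0$ at $o$. The field $X_+-X_-$ vanishes at $o$, and its derivative $A$ satisfies $At=-2\gamma(t)x$. Sign changes multiply both $X_\pm$ by the character of $L_\gamma$. They therefore fix $Ax$, so $Ax\in\mathfrak t$. By skewness, $Ax$ is a nonzero multiple of $\gamma$. Thus $e^{uA}$ rotates the plane spanned by $\gamma$ and $x$ and fixes $\gamma^\perp\subset\mathfrak t$. A half turn gives the required isometry. ∎

**Proof of Theorem 5.1.** Take an adapted isometry $\varphi$. The shortest roots are the $\pm e_a$, so $Q$ is a signed permutation. If $Qe_a=-e_{a'}$, then both $e_{a'}$ and $-e_{a'}$ lie in $\Gamma'$, and Proposition 5.1(iii) lets us correct the sign. After relabelling we may assume that $Q$ is the identity.

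Then $\varphi_*\partial_a=s_a\partial'_a$, where $s_a=\pm1$ by comparison of lengths at $o$. By (5.1), $\langle\partial_a,\partial_b\rangle=K_{ab}$. Consequently $K'_{ab}\circ\varphi=s_as_bK_{ab}$. Since $\varphi$ is onto and the models are invariant under sign changes, $N_0(D)=N_0(D')$. By Remark 2.1, $D$ and $D'$ are Markov equivalent.

Now suppose that there is no isolated vertex. Then $-e_a\notin\Gamma$, since the reflection in $e_a^\perp$ would turn a root $e_b-e_a$ into $e_b+e_a$, which is not a root. Thus every element of $\Gamma$ has coordinate sum 0 or 1, and the translation fields correspond to sum 1. They form an ideal of $\mathfrak g$, and likewise of $\mathfrak g'$.

By Proposition 5.1(ii), every isometry therefore maps translation fields to translation fields, say by the matrix $T$. Comparing their inner products gives $\Sigma'=T\Sigma T^{\mathsf T}$. The function $\mu'-T\mu$ is constant along translations. It is also constant in the orthogonal directions, where $d\mu=d\mu'=0$. Hence the isometry is induced by an affine map. ∎

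**Proof of Theorem 2.2.** ("if") The model is the Riemannian product of the models of its components. On each factor use the identity or, by Theorem 4.1, inversion.

("only if") Take an adapted isometry $\varphi$. Under the equivalence relation generated by nonorthogonality, the classes of roots correspond to the connected components with at least one edge. Hence $Q$ matches these components.

The roots of a component $C$ generate the lattice $\{x\in\mathbb Z^C:\sum x_a=0\}$. Every isometry between two such lattices is plus or minus a bijection of coordinates [Conway and Sloane (1999), Chapter 4, Section 6.1]. Since $|V|=|V'|$, the isolated vertices can be matched too. After relabelling, the skeletons coincide and

$$Q(e_a-e_b)=\varepsilon_C(e_a-e_b)\qquad(a,b\in C),$$

with one sign $\varepsilon_C$ for each component.

Let $(a,b,c)$ be an unshielded triple in $C$, and put $A=\{a,b,c\}$. By Remark 2.1 and (B2), $N_0(D[A])$ is a complete connected totally geodesic submanifold through $o$. It is therefore determined by its tangent space at $o$. So $\varphi$ restricts to an adapted isometry of $N_0(D[A])$ onto $N_0(D'[A])$, with the same $Q$.

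We compute the set $\Gamma_A$ of this submodel. If the triple is an immorality, then $b$ is a sink of $D[A]$, so $\Gamma_A$ contains $e_b-e_a$ and $e_b-e_c$. Otherwise $D[A]$ is equivalent to $a\leftarrow b\to c$, so $\Gamma_A$ contains their negatives. In neither case can $\Gamma_A$ contain a root together with its negative, because Proposition 5.1(iii) would then make $e_a-e_c$ a root. Hence

$$\Gamma_A=\pm\{e_b-e_a,\ e_b-e_c\},$$

with the plus sign exactly for an immorality. Since $Q\Gamma_A=\Gamma'_A$, the two ADG's are equivalent on $C$ if $\varepsilon_C=1$ and opposite on $C$ if $\varepsilon_C=-1$. ∎

**6. The catalog of essential graphs revisited.** Table 1 of AMP contains 2, 5 and 20 unlabelled essential graphs with two, three and four vertices. By Theorem 2.1 it is also a list, without repetitions, of the local Fisher geometries of the corresponding binary models, and of the corresponding normal models.

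For mean zero the numbers become 2, 4 and 16. The coincidences are shown in Table 1 below. In each of them an undirected essential graph is paired with the one in which every unshielded triple is an immorality.

**Table 1.** *Isometric pairs of centered normal models with at most four variables*

| Skeleton | Immoralities in the two classes |
|---|---|
| Path on three vertices | 0 and 1 |
| The same, with an isolated vertex | 0 and 1 |
| Star with three edges | 0 and 3 |
| Triangle with a pendant edge | 0 and 2 |
| Four-cycle with one chord | 0 and 2 |

Three classes on four vertices have no opposite: the undirected path, the star with one immorality, and the chordless cycle with one immorality. Each remaining class is isomorphic to its opposite.

AMP motivate the essential graph by asking whether $[D]$ has a transitive member. A transitive ADG is opposite to its reversal, but opposites also exist for other classes. Let $D_{m,k}$ be the complete ADG on $1<\dots<m$ together with a new vertex $0$ and the arrow $0\to k$. The triple $(0,k,j)$ is an immorality exactly when $j<k$, so reversing the complete part gives an opposite. Hence $N_0(D_{m,k})$ and $N_0(D_{m,m+1-k})$ are isometric. For $1<k<m$ both arrows of the induced path $0\to k\to m$ are essential, so no member of the class is transitive. In particular, $D_{4,2}$ and $D_{4,3}$ have nonisomorphic essential graphs, no transitive equivalents, and isometric centered models.

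## APPENDIX A

**Graphs.** We write $\mathrm{pa}(v)$ for the set of parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$, and $D_A$ for the subgraph induced by $A$. A *sink* has no children and a *source* has no parents. The *skeleton* is the underlying undirected graph. A triple $(a,b,c)$ of distinct vertices is *unshielded* if $b$ is adjacent to $a$ and $c$ while $a$ and $c$ are not adjacent. It is an *immorality* if also $a\to b\leftarrow c$.

The *essential graph* $D^*$ retains the arrows common to all members of $[D]$ and leaves the other edges undirected. Thus a bijection of vertex sets is an isomorphism of essential graphs exactly when it preserves skeletons and immoralities.

## APPENDIX B

**Riemannian manifolds and Lie algebras.** A *Killing field* is a vector field whose local flow is isometric; equivalently, $\nabla X$ is skew. Our convention is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. For (B1)–(B3) see Kobayashi and Nomizu (1963, 1969), Chapters IV, VI and VII.

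**(B1)** A local isometry between connected, simply connected, complete analytic Riemannian manifolds extends to a global isometry. Killing fields on a complete manifold have global flows.

**(B2)** A Killing field on a connected manifold is determined by $X$ and $\nabla X$ at one point, and it satisfies $\nabla^2_{Y,W}X=R(Y,X)W$. Its tangential component along a totally geodesic submanifold is a Killing field there. Each component of the fixed set of a family of isometries is totally geodesic.

**(B3)** Consider products of a Euclidean space and unit spheres of dimension at least two. By uniqueness of the de Rham decomposition, an isometry between two such products consists of a Euclidean motion and isometries between matched spheres.

**(B4)** For a warped product metric $g_B+\sum f_i^2g_i$, the copies of $B$ are totally geodesic. If $e$ is tangent to the $i$th fiber, the curvature operator preserves $TB\wedge e$ and acts there as $-\operatorname{Hess}f_i/f_i$. If $e'$ is tangent to the $j$th fiber, $j\ne i$, then $e\wedge e'$ is an eigenvector with eigenvalue $-\langle\nabla f_i,\nabla f_j\rangle/(f_if_j)$. These statements follow from O'Neill [(1983), Chapter 7, Propositions 35 and 42], applied to one fiber at a time.

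**(B5)** Call a Cartan subalgebra of a finite-dimensional real Lie algebra *split* if its adjoint action is diagonalizable over $\mathbb R$. Any two split Cartan subalgebras are conjugate by a product of automorphisms $e^{\operatorname{ad}X}$. Indeed, their images modulo the radical are split Cartan subalgebras of a semisimple algebra, and hence are conjugate [Bourbaki (2005), VII.2.1 and VIII.3.3]. After this conjugation is lifted, both are Cartan subalgebras of one solvable algebra, in which they are conjugate [Bourbaki (2005), VII.3.4].
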